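\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Parity and Nonholonomy in Safe Sliding Mode Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In safe sliding mode control, the sliding variable is the derivative, along the input fields, of an energy function with a barrier around a bounded obstacle. It is assumed to have relative degree one. We determine when the barrier and this assumption are compatible. For smooth systems admitting a classical sliding variable with complete decoupled input fields, they are compatible on the whole state space, for some obstacle and some input basis, if and only if the number of inputs is even and the input distribution is not involutive. The construction extends a barrier from the sliding manifold to the state space. If that manifold is a curve and the brackets satisfy a nondegeneracy condition, as for the unicycle, the shape of the obstacle away from the curve is unrestricted. If the constructed function decreases strictly along the sliding dynamics, except at finitely many critical points, then one static unit controller keeps every solution starting outside the barrier safe and brings it to sliding in finite time.
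\end{abstract}

\begin{IEEEkeywords}
Safe sliding mode control; Relative degree; Control Lyapunov-barrier functions; Nonholonomic systems.
\end{IEEEkeywords}

\section{Introduction}

Sliding Mode Control (SMC) rejects matched disturbances by confining the state to a manifold. In the presence of an obstacle, both the motion on the manifold and the approach to it must be safe. Gomez, Cruz-Ancona and Fridman \cite{GCF} proposed to obtain a Safe Sliding Manifold (SSM) from a Lyapunov-barrier function $W$ of the type introduced in \cite{RJ}. Their sliding variable is $\sigma=\nabla W\, g$, where $g$ is the input matrix. They assume that it has relative degree one, i.e. that $g_0=\frac{\partial\sigma}{\partial x}g$ is nonsingular on $\R^n$. In their first example the barrier adds a spurious component to the set $\{\sigma=0\}$, which has to be cut out by hand.

This leads to the question studied here: \emph{for which systems can an energy function carry a barrier while its sliding variable keeps relative degree one and a connected zero set?}

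The answer depends on two features of the input fields. Suppose that the system has a classical sliding variable with complete decoupled fields (Assumption~\ref{as:main}). Then such a function exists, for some obstacle and up to a change of input basis, exactly when \emph{the number of inputs is even and the input distribution is not involutive} (Theorem~\ref{th:iff}). The reason is that $g_0$ is positive definite at the minimum of $W$ and negative definite at the top of the barrier. A nonsingular path between such matrices needs even dimension and a skew-symmetric part. On $\{\sigma=0\}$ that part comes only from Lie brackets. We show that one bracket leaving the distribution at one point is enough.

The necessity does not use Assumption~\ref{as:main}. It excludes all single-input systems, all systems with constant input matrix and all systems in regular form. The sufficiency is constructive, and a nondegeneracy condition on the brackets also lets us enclose prescribed obstacles (Lemma~\ref{le:lift} and Theorem~\ref{th:any}). If the constructed function decreases strictly along the sliding dynamics outside finitely many critical points, a single feedback gives a safe reaching phase from every state outside the barrier (Theorem~\ref{th:control}). In \cite{GCF} this phase is planned separately for each initial state.

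The closest negative results are of first order in $W$. A bounded obstacle forces extra critical points of a Lyapunov-barrier function \cite{BK}. For a constant input matrix, the derivative of a barrier function along the inputs vanishes somewhere on the boundary of a compact safe set \cite{BZS}. Our question lies one derivative further, since it concerns the regularity of that vanishing set. Brockett-type conditions for safety are given in \cite{KK,dSA}. There nonholonomy is an obstruction, whereas here it is needed. To our knowledge, the question is not treated in these works or in the recent constructions of Lyapunov-barrier functions \cite{WK,ML}. On the positive side, safety is transferred from a reduced model in safe backstepping \cite{TOMA} and in \cite{GC}. The latter obtains safe reaching for double integrators with position constraints, using a different sliding variable and a gain that depends on the initial state.

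Section~\ref{se:pre} fixes the setting and a normal form. Section~\ref{se:main} contains the obstructions, the construction and the controller. Two examples are worked out in Section~\ref{se:ex}, and Section~\ref{se:con} discusses the limits of the results.

\medskip
\noindent\textbf{Notation.} The closure and boundary of a set $E$ are $\overline E$ and $\partial E$. Gradients are rows, and $Xh$ is the derivative of a function $h$ along a vector field $X$. Norms are Euclidean or induced by the Euclidean norm. Smooth means $C^\infty$, and all cutoff functions are smooth with values in $[0,1]$.

\section{Preliminaries}\label{se:pre}

As in \cite{GCF}, the plant is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)\big((I+\Delta_g(t,x))u+\delta(t,x)\big),\qquad x\in\R^n,\ u\in\R^m .
\end{equation}
We take $f$ and $g$ smooth. The terms $\Delta_g$ and $\delta$ are measurable in $t$ and continuous in $x$, with $\|\Delta_g\|\le\varepsilon<1$ and $\|\delta\|\le\rho$ for known constants. The columns $g_1,\dots,g_m$ of $g$ span the input distribution $\cG$. It is \emph{involutive} if every bracket $[g_i,g_j]$ lies in $\cG$ at every point.

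\begin{defi}\label{de:bef}
A \emph{barrier energy function} on $\R^n$, or on a submanifold through the origin, is a $C^2$ function $W$ with compact sublevel sets and the following property. There are a nonempty relatively compact open set $\cD_0$ with $0\notin\overline{\cD_0}$, and a neighborhood $N$ of $\overline{\cD_0}$, such that $W>0$ on $\cD_0$ and $W\le0$ on $N\setminus\cD_0$. We call $\cD_0$ the \emph{barrier set}.
\end{defi}

These are the geometric conditions 1)--3) of \cite[Assumption 1]{GCF}, with the origin kept off the barrier. The unsafe set is meant to lie in $\cD_0$. The decrease condition, which involves $f$, is added in Section~\ref{se:control}. Since $W=0$ on $\partial\cD_0$, the function has a local maximum in $\cD_0$. It also has a global minimum. We set
\[
\sigma=\nabla W\,g,\qquad g_0=\frac{\partial\sigma}{\partial x}\,g=\big(g_jg_iW\big)_{i,j},
\]
and record two elementary facts.
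\begin{itemize}
\item[F.1] At a critical point of $W$ we have $\sigma=0$ and $g_0=g^T\nabla^2W g$. If nonsingular, this matrix is positive definite at a local minimum and negative definite at a local maximum.
\item[F.2] The entries of $g_0-g_0^T$ are $[g_j,g_i]W$. If $\cG$ is involutive, $g_0$ is therefore symmetric wherever $\sigma=0$.
\end{itemize}

The next assumption says that classical SMC is available when the obstacle is ignored.

\begin{assum}\label{as:main}
There is a smooth $s:\R^n\to\R^m$ with $s(0)=0$ such that $G=\frac{\partial s}{\partial x}g$ is nonsingular everywhere. With $\tilde g=gG^{-1}$, the vector field $\tilde g c$ is complete for every $c\in\R^m$.
\end{assum}

It holds, for instance, if $s=Cx$, $Cg$ is nonsingular and $g(Cg)^{-1}$ grows at most linearly. Completeness survives any change of $s$ on a compact set that keeps $G$ nonsingular. Indeed, a trajectory with finite escape time would eventually stay outside that set, where the fields are unchanged.

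We use the global normal form of Byrnes and Isidori \cite{BI}, without requiring the decoupled fields to commute.

\begin{lem}\label{le:nf}
Under Assumption~\ref{as:main}, the manifold $\cS=\{s=0\}$ is contractible. There are global coordinates $(y,z)\in\R^m\times\cS$, with $y=s(x)$ and with $z=x$ on $\cS$, in which
\begin{equation}\label{eq:nf}
\tilde g_i=\frac{\partial}{\partial y_i}+\sum_{j}y_jA_{ij}(y,z),\qquad A_{ij}=-A_{ji}\in T_z\cS .
\end{equation}
On $\cS$ we have $[\tilde g_i,\tilde g_j]=2A_{ji}$. If $\cG$ is involutive, then $\tilde g_i=\partial/\partial y_i$.
\end{lem}

\begin{IEEEproof}
Let $\Phi(y,z)$ be the time-one flow of $\tilde gy$ starting at $z\in\cS$. Then $s(\Phi(y,z))=y$. Flowing back from $x$ along $\tilde gc$, with $c=s(x)$, gives a smooth inverse. So $\Phi$ is a diffeomorphism onto $\R^n$, and $\cS$ is contractible.

In these coordinates $\tilde g_i=\partial/\partial y_i+B_i$ with $B_i\in T_z\cS$. The curve $t\mapsto(ty,z)$ is an integral curve of $\tilde gy$, so $\sum_jy_jB_j=0$. Differentiation gives $\sum_jy_j\partial_{y_i}B_j=-B_i$. Put
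\[
A_{ij}(y,z)=\int_0^1t\,(\partial_{y_j}B_i-\partial_{y_i}B_j)(ty,z)\,dt .
\]
Then $\sum_jy_jA_{ij}=\int_0^1\frac{d}{dt}\big(tB_i(ty,z)\big)dt=B_i$. This proves \eqref{eq:nf}, and the bracket formula follows.

The brackets $[\tilde g_i,\tilde g_j]$ annihilate $s$, so they vanish if they lie in $\cG$. In that case the flows commute and $\partial\Phi/\partial y_i=\tilde g_i$.
\end{IEEEproof}

Write $r=\|y\|^2/2$, and let $\Omega[h]=(A_{ij}h)_{i,j}$ for a function $h$. This matrix is skew-symmetric. By \eqref{eq:nf},
\begin{equation}\label{eq:rad}
W=F(r,z)\quad\Longrightarrow\quad(\nabla W\tilde g)^T=\big(F_rI+\Omega[F]\big)y .
\end{equation}
We shall repeatedly use that a nonzero multiple of $I$ plus a skew-symmetric matrix is nonsingular.

\section{Barrier Sliding Variables of Relative Degree One}\label{se:main}

We first prove the obstructions, then show that there are no others, and finally design the controller.

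\subsection{Obstructions}

Away from $\{\sigma=0\}$, the matrix $g_0$ need not be symmetric even when $\cG$ is involutive. Comparing signatures is therefore not enough, and we use Morse theory on a leaf of $\cG$. That leafwise degenerate critical points can be unavoidable is familiar in foliation theory; see \cite[Remark 3.9]{Be}.

\begin{theo}\label{th:nec}
Let $W$ be a $C^2$ function on $\R^n$ with compact sublevel sets and a local maximum. If $g_0$ is nonsingular on $\R^n$, then $m$ is even and $\cG$ is not involutive.
\end{theo}

\begin{IEEEproof}
By F.1 at the global minimum, $\det g_0>0$ everywhere. At a local maximum $p$ the sign of $\det g_0$ is $(-1)^m$. Hence $m$ is even.

Suppose that $\cG$ is involutive. It has rank $m$, because $g_0$ is nonsingular. Let $L$ be the leaf through $p$, with its manifold topology and the Riemannian metric induced from $\R^n$. Like any leaf in a complete manifold, $L$ is complete. The map $\sigma|_L$ is a local diffeomorphism into $\R^m$. Thus $\|\sigma\|$ has no maximum on $L$, and $L$ is not compact. We shall contradict this.

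Consider on $L$ the field $X=g\sigma^T$, along which
\begin{equation}\label{eq:asc}
\dot W=\|\sigma\|^2,\qquad\dot\sigma^T=g_0\sigma^T .
\end{equation}
Its equilibria are the zeros of $\sigma$, and they are isolated in $L$. In the basis $g$ the linearization at each of them is $g_0$, which is symmetric by F.2 and has positive determinant. So every equilibrium is hyperbolic, with a stable manifold of even dimension. The point $p$ is a sink. Let $U\subset L$ be its basin, which is open and lies in the compact set $Q=\{W\le W(p)\}\subset\R^n$.

\emph{Step 1: $U$ is bounded in $L$.} Apply the inverse function theorem in finitely many foliation charts covering $Q$. This gives $\eta>0$ such that each $x\in Q\cap L$ has a neighborhood $P_x$ in $L$, of diameter at most one, that $\sigma$ maps diffeomorphically onto the ball of radius $4\eta$ about $\sigma(x)$.

Cut a forward orbit in $U$ into successive arcs. Each arc ends the first time that $\sigma$ is at distance $3\eta$ from its value at the start of the arc. By uniqueness of path lifting, an arc starting at $x$ stays in $P_x$. At one endpoint of a completed arc, $\|\sigma\|\ge3\eta/2$. The arc therefore has a subarc on which $\|\sigma\|\ge\eta$ and $\int\|\dot\sigma\|\,dt\ge\eta/2$. By \eqref{eq:asc}, $\dot W\ge\|\sigma\|\|\dot\sigma\|/C$ with $C=\max_Q\|g_0\|$. So $W$ gains at least $\eta^2/(2C)$ on each completed arc. As $W$ is bounded on $Q$, the number of arcs is bounded independently of the orbit. Hence $U$ lies within a bounded distance of $p$, and its closure $\overline U$ in $L$ is compact.

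\emph{Step 2: $\overline U=L$.} The set $B=\overline U\setminus U$ is compact and invariant. By \eqref{eq:asc}, each orbit in $B$ converges to one of the finitely many equilibria in $B$. None of these is a sink, since its basin would meet $U$. By parity, their stable manifolds have dimension at most $m-2$. So $B$ is a closed set of zero $(m-1)$-dimensional Hausdorff measure, and $L\setminus B$ is connected. The set $U$ is nonempty, open and closed in $L\setminus B$. Thus $L=U\cup B$ is compact, a contradiction.
\end{IEEEproof}

One might hope to hide the singularities of $g_0$ inside the barrier set, or to keep the sliding manifold away from the barrier. The next result addresses both ideas.

\begin{cor}\label{co:nec}
Let Assumption~\ref{as:main} hold and let $W$ be a barrier energy function on $\R^n$.
\begin{enumerate}
\item If $\cG$ is involutive and $m<n$, then $g_0$ is singular at some point outside $\cD_0$.
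\item If $W$ is smooth, $\sigma^T=s$ outside a compact set, and $g_0$ is nonsingular on $\R^n$, then $\{\sigma=0\}$ is connected and meets $\cD_0$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
1) The manifold $\cS$ is contractible and has positive dimension, so it is connected and not compact. The projection of $\cD_0$ to $\cS$ is open and relatively compact, and hence has a boundary point $z$. The leaf $\R^m\times\{z\}$ misses $\cD_0$ and meets $\partial\cD_0$. At a meeting point the restriction of $W$ to the leaf has a local maximum, by Definition~\ref{de:bef}. Apply Theorem~\ref{th:nec} with this leaf as state space.

2) The decoupled fields of $\sigma$ are complete, by the observation following Assumption~\ref{as:main}. The proof of Lemma~\ref{le:nf} then shows that $\{\sigma=0\}$ is connected. This set contains the maximizer of $W$ in $\cD_0$.
\end{IEEEproof}

\begin{rem}
The controller of \cite{GCF} uses $\sigma$ only outside an auxiliary set $\mathcal F\supseteq\cD_0$. If $\mathcal F$ covers the whole region where the barrier term varies, then $\sigma$ is the sliding variable of an ordinary control Lyapunov function. The results above do not affect that use, in which the barrier plays no part in the sliding variable.
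\end{rem}

\subsection{Construction of the energy function}

Assumption~\ref{as:main} is in force for the rest of this section.

\begin{defi}\label{de:lift}
Let $w$ be a smooth barrier energy function on $\cS$, with barrier set $E$. A \emph{lift} of $w$ is a smooth barrier energy function $W$ on $\R^n$ such that $W|_\cS=w$, $\cD_0\cap\cS=E$ and
\[
(\nabla W\tilde g)^T=M(x)\,y .
\]
Here $M$ must be smooth, nonsingular everywhere, and a multiple of $I$ at each critical point of $W$.
\end{defi}

For a lift, $\sigma^T=G^TMy$. Consequently
\begin{equation}\label{eq:g0}
\{\sigma=0\}=\cS,\qquad g_0=G^TMG\ \text{ on }\cS,
\end{equation}
and the critical points of $W$ are those of $w$.

The first step is to turn $I$ into $-I$ using a single nonzero bracket. We reverse two eigenvalues at a time.

\begin{lem}\label{le:path}
Let $m$ be even and let $\mathcal C$ be a compact set of skew-symmetric $m\times m$ matrices, each with $\Omega_{12}\ne0$. There is a smooth path $H(t)$, $0\le t\le1$, of symmetric matrices from $I$ to $-I$ such that $H(t)+\Omega$ is nonsingular for all $t$ and all $\Omega\in\mathcal C$.
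\end{lem}

\begin{IEEEproof}
Let $\mathcal O$ be the set of symmetric $H$ such that $H+\Omega$ is nonsingular for all $\Omega\in\mathcal C$. It is open and contains all definite matrices. It suffices to join $\lambda I$ to $-\lambda I$ by a continuous path in $\mathcal O$, for one $\lambda>0$.

Put $J_k=\diag(I_{m-2k},-I_{2k})$. For $0\le k<m/2$ write $J_k=\diag(I_2,J')$, and consider $H=\diag(tI_2,\lambda J')$ with $|t|\le\lambda$. For large $\lambda$, the lower diagonal block of $H+\Omega$ has an inverse of size $O(1/\lambda)$. Its Schur complement is
\[
\begin{pmatrix}t&\Omega_{12}\\-\Omega_{12}&t\end{pmatrix}+O(1/\lambda),
\]
uniformly in $t$ and $\Omega$. The singular values of the first term are at least $\min_{\mathcal C}|\Omega_{12}|$. So for large $\lambda$ the segment from $\lambda J_k$ to $\lambda\diag(-I_2,J')$ lies in $\mathcal O$.

Conjugation by a path of rotations takes the latter matrix to $\lambda J_{k+1}$. All singular values equal $\lambda$ along this path, so it lies in $\mathcal O$ once $\lambda>\max_{\mathcal C}\|\Omega\|$. Concatenating over $k$ completes the proof.
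\end{IEEEproof}

We now reverse the transverse Hessian over a region where the energy has no critical points, and then raise the barrier inside that region. The logarithmic cutoff below is the device used to prove Gromov's local flexibility lemma in \cite{BH}.

\begin{lem}\label{le:lift}
Let $w=v+b$ be a barrier energy function on $\cS$ with barrier set $E$. Suppose that $v$ and $b$ are smooth, $b\ge0$ has compact support, and $v<0$ on $\overline E$.
\begin{enumerate}
\item If $m$ is even and $A_{12}v\ne0$ on $\{0\}\times\supp b$, then $w$ has a lift.
\item Let $\Omega[v]$ be nonsingular on $\{\|y\|\le R\}\times\supp b$, where $R>0$. For each compact $K\subset\{\|y\|<R\}\times E$, there is a lift of the form $F(r,z)$ with $K\subset\cD_0$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Take a compactly supported cutoff $\theta$ on $\cS$, equal to one near $\supp b$, such that the relevant hypothesis still holds with $\supp\theta$ in place of $\supp b$. The following data will be fixed below:
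\begin{itemize}
\item numbers $c>0$ and $0<r_0<r_1<r_2$;
\item a smooth path $H$ of symmetric matrices with $H(0)=cI$ and $H(1)=-cI$;
\item a cutoff $\psi(r)$, equal to one near $[0,r_1]$ and to zero for $r\ge r_2$;
\item a nonincreasing cutoff $\chi(r)$, equal to one for $r\le r_0$ and to zero for $r\ge r_1$.
\end{itemize}
With $\tau=\theta(z)\psi(r)$, define
\begin{equation}\label{eq:W}
W=v(z)+\tfrac12y^TH(\tau)y+\chi(r)b(z).
\end{equation}
Outside a compact set $W=v+cr$, so its sublevel sets are compact. Clearly $W|_\cS=w$. By \eqref{eq:nf} and \eqref{eq:rad}, $(\nabla W\tilde g)^T=My$ with
\begin{equation}\label{eq:M}
M=H(\tau)+\Omega[v]+\tfrac12\big(y^TH'(\tau)y\big)\big(\theta\psi'I+\psi\,\Omega[\theta]\big)+\chi'b\,I+\chi\,\Omega[b].
\end{equation}

\emph{Nonsingularity.} Let $T_1=\{r\le r_1\}\times\supp b$ and $T_2=\{r\le r_2\}\times\supp\theta$. Outside $T_2$ we have $M=cI+\Omega[v]$. Near $T_1$ we have $\tau=1$, so
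\[
M=(-c+\chi'b)I+\Omega[v]+\chi\Omega[b],\qquad -c+\chi'b<0 .
\]
Both matrices are nonsingular. On $T_2\setminus T_1$ the last two terms of \eqref{eq:M} vanish, and we treat the two cases separately.

In case 1), let $c=1$ and take $H$ from Lemma~\ref{le:path}, with $\mathcal C=\{\Omega[v](0,z):z\in\supp\theta\}$. Fix a cutoff $\psi_0$ on $\R$, equal to one on $(-\infty,-2]$ and to zero on $[0,\infty)$, with $|\psi_0'|\le1$. For $\eta>0$ put
\[
r_2=\eta,\qquad\psi(r)=\psi_0\big(\eta\log(r/\eta)\big),\qquad\psi(0)=1 .
\]
Then $|r\psi'|\le\eta$, so the third term of \eqref{eq:M} is $O(\eta)$ on $T_2$. Hence $M=H(\tau)+\Omega[v](0,z)+O(\sqrt\eta)$ on $T_2\setminus T_1$, with a bound independent of $r_0$, $r_1$ and $\chi$. By compactness this is nonsingular for small $\eta$. Fix such an $\eta$, and then any $r_0<r_1<\eta e^{-2/\eta}$.

In case 2), let $r_2=R^2/2$ and choose $r_0<r_1<r_2$ with $r\le r_0$ on $K$. Fix $\psi$ and $\chi$, and take $H(t)=c(1-2t)I$. Then $W$ depends only on $(r,z)$. On $T_2\setminus T_1$ we have $M=\Omega[v]+O(c)$, and on $K$ we have $W=w-cr$. For small $c$ the former is nonsingular and the latter is positive.

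\emph{Critical points.} On $\supp\theta\setminus\supp b$ we have $\nabla w=\nabla v\ne0$. So the critical points of $W$, which lie in $\cS$, are in $T_1$ or outside $T_2$. At such a point $M=\pm cI+\Omega[w]=\pm cI$.

\emph{The barrier set.} On $\overline E$ we have $v<0\le w$, so $b>0$. Choose an open neighborhood $N\subset\cS$ of $\overline E$ on which $v<0<b$, with $w\le0$ on $N\setminus E$. On $\{r\le r_1\}\times N$ we have $W=v-cr+\chi b\le w$, and $W<0$ where $r=r_1$. Set
\[
\cD_0=\{W>0\}\cap\big(\{r<r_1\}\times N\big).
\]
Its closure is compact and lies in $\{r<r_1\}\times\overline E$. It is therefore a barrier set, with $\cD_0\cap\cS=E$. In case 2) it contains $K$.
\end{IEEEproof}

We can now answer the question of the introduction.

\begin{theo}\label{th:iff}
Under Assumption~\ref{as:main}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] There are a barrier energy function and a smooth, everywhere nonsingular $m\times m$ matrix $\beta(x)$ such that, with $g\beta$ in place of $g$, the matrix $g_0$ is nonsingular on $\R^n$.
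\item[(b)] For the given $g$, there is a barrier energy function such that $\{\sigma=0\}$ is connected and $g_0$ is nonsingular on it.
\item[(c)] The number $m$ is even and $\cG$ is not involutive.
\end{enumerate}
When they hold, one smooth function with the origin as its only global minimizer serves for both (a) and (b).
\end{theo}

\begin{IEEEproof}
Theorem~\ref{th:nec} gives (a)$\Rightarrow$(c). Under (b), F.1 shows that $g_0$ passes from positive to negative definite, through nonsingular matrices, on the connected set $\{\sigma=0\}$. So $m$ is even and $g_0$ is not symmetric throughout that set. By F.2, (c) holds.

Assume (c), so that $m<n$. We first move $\cS$ through a point where some bracket leaves $\cG$. Such points form an open set, so there is one, $x^*=(y^*,z^*)$, with $y^*\ne0$ and $z^*\ne0$. After multiplying $s$ by a constant matrix, $y^*$ is the first basis vector $e_1$. The flow of $\tilde g_1$ gives global coordinates $(s_1,\xi)\in\R\times\{s_1=0\}$, in which $\tilde g_1=\partial/\partial s_1$ and $x^*=(1,z^*)$. Take compactly supported cutoffs $\alpha(s_1)$ and $\gamma(\xi)$ with
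\[
\alpha(1)=1,\qquad|\alpha'|\le\tfrac12,\qquad\gamma(z^*)=1,\qquad\gamma(0)=0 .
\]
The map $\hat s=s-\alpha\gamma e_1$ vanishes at $0$ and at $x^*$, and $\det\big(\frac{\partial\hat s}{\partial x}\tilde g\big)=1-\alpha'\gamma>0$. It equals $s$ outside a compact set, so it satisfies Assumption~\ref{as:main}. Replace $s$ by $\hat s$. Now $x^*\in\cS\setminus\{0\}$, and by Lemma~\ref{le:nf} we may reorder the components of $s$ so that $A_{12}(x^*)\ne0$.

Restrict $\|x\|^2$ to $\cS$, perturb it slightly near $x^*$, and subtract a constant. This gives a function $v$ with compact sublevel sets and unique global minimizer $0$, such that $v(x^*)<0$ and $A_{12}v(x^*)\ne0$. Take a smooth $b\ge0$ with compact support in $\{v<0,\ A_{12}v\ne0\}\setminus\{0\}$ and with $b(x^*)>-v(x^*)$. Then $w=v+b$ has the barrier set $E=\{v<0<w\}$. By Lemma~\ref{le:lift} it has a lift $W$.

Statement (b) follows from \eqref{eq:g0}. For (a), take $\beta=G^{-1}M^{-T}$. The new sliding variable is $\nabla Wg\beta=s^T$, and its matrix $g_0$ is $M^{-T}$. Finally, a global minimizer of $W$ is a critical point, so it lies in $\cS$ and minimizes $w$. It is therefore the origin.
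\end{IEEEproof}

The barrier set in this proof is thin. Lemma~\ref{le:lift}, case 2), gives wide ones. When the sliding manifold is a curve, more is true: the function on the curve and the obstacle can both be prescribed.

\begin{theo}\label{th:any}
Let Assumption~\ref{as:main} hold with $n=m+1$. Identify $\cS$ with $\R$ by a coordinate $z$ vanishing at the origin, and suppose that $\Omega[z]$ is nonsingular on $\R^n$. Let $w$ be a smooth barrier energy function on $\cS$ whose only global minimizer is $0$ and whose barrier set $E$ is an interval. Then, for every compact $K\subset\R^n$ with $K\cap\cS\subset E$, there is a lift of $w$ with $K\subset\cD_0$.
\end{theo}

\begin{IEEEproof}
\emph{Step 1: a first lift.} We may assume that $E=(e_-,e_+)$ with $e_->0$. Choose regular values $c_1,c_2$ of $w$ with
\[
w(0)<c_1<\min_{z\ge e_-}w,\qquad c_2>0,
\]
and let $p_i$ be the largest solution of $w=c_i$. Then $0<p_1<e_-$ and $p_2>e_+$. For small $\eta$, the intervals $I_1=[p_1,p_1+\eta]$ and $I_2=[p_2-\eta,p_2]$ miss $\overline E$, and $w'>0$ on them. The number $c_3=\min_{[p_1+\eta,p_2]}w$ satisfies $c_1<c_3\le0$.

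By prescribing a positive derivative with small integral, we obtain a smooth $v_1<c_3$ on $[p_1,p_2]$ that equals $w$ near $p_1$ and has $v_1'\le w'$ on $I_1$. Thus $v_1\le w$. Let $\lambda$ be a nondecreasing cutoff that passes from $0$ to $1$ in the interior of $I_2$. Put $v=v_1+\lambda(w-v_1)$ on $[p_1,p_2]$ and $v=w$ elsewhere. Then $v'>0$ on $[p_1,p_2]$, the function $b=w-v\ge0$ is supported there, and $v<0$ on $\overline E$.

Since $\Omega[v]=v'\Omega[z]$, Lemma~\ref{le:lift}, case 2), gives a lift $F(r,z)$, with $F$ smooth on the half-plane $\mathbb H=\{r\ge0\}$. For any function of this form, $M=F_rI+F_z\Omega[z]$. This matrix is nonsingular exactly when $(F_r,F_z)\ne0$, a property preserved by diffeomorphisms of $\mathbb H$.

\emph{Step 2: enlarging the barrier set.} Let $D'$ and $K'$ be the images in $\mathbb H$ of the barrier set and of $K$. Choose a nonempty open interval $J$ with $K\cap\cS\subset J$ and $\overline J\subset E$, a rectangle $Q=[0,\bar r)\times J\subset D'$, and a point $o\in\{0\}\times J$. The convex hull $C$ of $K'\cup\{o\}$ meets $\{r=0\}$ only inside $Q$. So $C\setminus Q$ is a compact subset of $\{r>0\}$. Take a cutoff $\mu$, equal to one on $C\setminus Q$, with compact support in $\{r>0\}$.

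The forward flow of $\dot\xi=\mu(\xi)(o-\xi)$ preserves the convex sets $C$ and $Q$. While a point remains in $C\setminus Q$, its distance to $o$ decays like $e^{-t}$. For some large time, the flow map $\Psi$ therefore sends $C$ into $Q$. Moreover, $\Psi$ is the identity near $\{r=0\}$ and outside a compact set. Hence $F\circ\Psi$ defines a lift of $w$. Its barrier set corresponds to $\Psi^{-1}(D')\supset K'$.
\end{IEEEproof}

\subsection{Robust safety and reaching}\label{se:control}

By \eqref{eq:nf}, the sliding dynamics on $\cS$ are $\dot z=f_s(z)$, where $f_s$ is the $z$-component of $f$ at $y=0$. For a lift, the decrease condition only has to be checked on these dynamics. We use the classical unit controller of Lyapunov redesign \cite{Gu},
\begin{equation}\label{eq:u}
u=-k(x)\frac{\sigma^T}{\|\sigma\|},
\end{equation}
in the original input basis. Solutions are understood in the sense of Filippov.

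\begin{theo}\label{th:control}
Let $W$ be a lift of $w$. Suppose that $w$ has finitely many critical points and that $a=\nabla w\,f_s$ is negative at all other points of $\cS$. Then there is a continuous gain $k$ such that every solution of \eqref{eq:sys}, \eqref{eq:u} starting outside $\cD_0$
\begin{enumerate}
\item exists and stays outside $\cD_0$ for all $t\ge0$;
\item converges to a critical point of $w$;
\item lies in $\cS\setminus\cD_0$ from some finite time on.
\end{enumerate}
If $0$ is the only global minimizer of $w$, then the origin is asymptotically stable. It attracts every state at which $W$ is below the other critical values of $w$.
\end{theo}

\begin{IEEEproof}
The smooth function $\nabla Wf-a(z)$ vanishes at $y=0$, and $y=(G^TM)^{-1}\sigma^T$. Hence $\nabla Wf\le a(z)+\ell(x)\|\sigma\|$ for some continuous $\ell\ge0$. Let $\ell_0$ be the largest value of $\|g_0^{-1}\frac{\partial\sigma}{\partial x}f\|$ at a critical point. Fix $q>0$ and set
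\[
k(x)=\frac{\ell(x)+\ell_0+\rho+q}{1-\varepsilon}.
\]
For almost all $t$, a solution satisfies \eqref{eq:sys} with $u$ given by \eqref{eq:u} if $\sigma\ne0$, and with $\|u\|\le k$ otherwise. In both cases
\begin{equation}\label{eq:dec}
\dot W\le a(z)-q\|\sigma\|\le0 .
\end{equation}
So the solution is bounded, defined for all $t\ge0$, and Lipschitz. It cannot enter $\cD_0$, since $W$ is zero on $\partial\cD_0$ and positive inside. By Barbalat's lemma, $a(z)-q\|\sigma\|\to0$. The limit set is connected and consists of critical points, so it is a single point $p$.

By \eqref{eq:g0} and Definition~\ref{de:lift}, $P=g_0(p)^{-1}$ is symmetric and definite. Let $V=\frac12\sigma P\sigma^T$. Since $Pg_0(x(t))\to I$, for almost all large $t$,
\[
\dot V=\sigma P\Big(\frac{\partial\sigma}{\partial x}f+g_0\big((I+\Delta_g)u+\delta\big)\Big)\le-\frac q2\|\sigma\| .
\]
If $P$ is positive definite, this gives $\dot V\le-c\sqrt V$ for some $c>0$, so $V$ vanishes from a finite time on. If $P$ is negative definite, then $V$ is nonpositive, eventually nonincreasing, and tends to zero. Again it vanishes from a finite time on. This proves 3). The claims about the origin follow from \eqref{eq:dec} and 2).
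\end{IEEEproof}

\section{Examples}\label{se:ex}

The first example gives a lift in closed form. The second revisits the unicycle of \cite{GCF}.

\begin{example}
Let $x=(y_1,y_2,z_1,z_2)$, $s=y$, and
\[
g_1=\frac{\partial}{\partial y_1}+\omega y_2\frac{\partial}{\partial z_1},\qquad g_2=\frac{\partial}{\partial y_2}-\omega y_1\frac{\partial}{\partial z_1},
\]
with $\omega$ constant. Put $x_c=(0,0,3,0)$ and $d=\|x-x_c\|$, and let the obstacle be $\{d\le1/2\}$. Take
\[
W=\tfrac12\|x\|^2+\mathcal B-9,\qquad \mathcal B=25e^{-1/(1-d^2)}\ \text{ for }d<1,\qquad\mathcal B=0\ \text{ otherwise}.
\]
Then $W>0$ on the obstacle and $W\le-1$ on $\{d=1\}$. So $\cD_0=\{W>0,\ d<1\}$ is a barrier set. Write $\nabla\mathcal B=-\Gamma\,(x-x_c)^T$, where $\Gamma=2\mathcal B/(1-d^2)^2$ for $d<1$ and $\Gamma=0$ otherwise. By \eqref{eq:rad},
\[
M=(1-\Gamma)I+\omega\big(z_1-\Gamma(z_1-3)\big)\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
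\]
For $\omega=0$, the set $\{\sigma=0\}$ contains the spurious piece $\{\Gamma=1\}$. On that piece the coefficient of the skew term equals $3\omega$. Thus every $\omega\ne0$ removes the piece and makes $W$ a lift of $w=W|_{y=0}$.

Let $\omega\ne0$, and let $f$ be any smooth drift with $f_s=-\nabla w^T$. The critical points of $w$ other than the origin satisfy $z_2=0$, $2<z_1<4$ and $z_1(\Gamma-1)=3\Gamma$. They are finitely many, because this equation is analytic in $z_1$ and fails near the endpoints. So Theorem~\ref{th:control} applies.

At these points $\Gamma>1$, while the sliding dynamics give $\dot z_2=(\Gamma-1)z_2$. Hence every sliding motion with $z_2\ne0$ converges to the origin. The points with $z_2\ne0$ are dense in the forward invariant set $\cS\setminus\cD_0$, which is therefore connected. This is a connected SSM in the sense of \cite{GCF}, with $\mathcal F=\cD_0$.
\end{example}

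\begin{example}
Consider the unicycle with drift of \cite[Example 3]{GCF}:
\[
f=(0,-x_2,0)^T,\qquad g_1=(\cos x_3,\sin x_3,0)^T,\qquad g_2=(0,0,1)^T .
\]
Its obstacle lies in the box $K=[1,3]^2\times[\frac\pi2-1,\frac\pi2+1]$. The function $\frac12\|x\|^2$ gives the sliding variable $y=s(x)=(x_1\cos x_3+x_2\sin x_3,\ x_3)^T$. With $z=-x_1\sin x_3+x_2\cos x_3+y_1y_2/2$, we find
\[
\tilde g_1=\frac{\partial}{\partial y_1}+\frac{y_2}2\frac{\partial}{\partial z},\qquad\tilde g_2=\frac{\partial}{\partial y_2}-\frac{y_1}2\frac{\partial}{\partial z}.
\]
So Assumption~\ref{as:main} holds and $\Omega[z]$ is nonsingular. The line $\cS=\{x_1=x_3=0\}$ misses $K$.

Suppose that $W$ has its barrier set in $K$ and equals $\frac12\|x\|^2$ plus a constant outside $K$, as in \cite{GCF}. Then $\{\sigma=0\}$ is the union of $\cS$ and a nonempty subset of $K$. By Corollary~\ref{co:nec}, $g_0$ is singular somewhere, whatever barrier term is used.

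A regular certificate does exist once the manifold is bent. Let $\nu\le0$ be smooth with compact support in $(0,\infty)$, such that $1+\nu$ has exactly two zeros $z_-<z_+$ and is negative between them. Let $\varphi_t$ be the flow of $\dot z=\nu(z)$. The planar diffeomorphism
\[
(x_1,x_2)\mapsto\big(x_1+\varphi_{x_1}(x_2),\ \varphi_{x_1}(x_2)\big)
\]
acts on headings through its differential. It thus induces a diffeomorphism $\Theta$ of $\R^3$ that fixes the origin and preserves $\cG$. The sliding variable $s\circ\Theta^{-1}$ has the same normal form as $s$. Its zero set is
\[
\big\{(z,z,\vartheta(z)):z\in\R\big\},\qquad\vartheta=\arg(1+\nu,\nu)\in(-3\pi/4,0],
\]
which misses $K$. Solving $\dot z\,(1,1)=(0,-z)+\lambda\,(1+\nu,\nu)$ gives $\lambda=-z$ and the sliding dynamics $\dot z=-z(1+\nu(z))$.

Take $w'=\kappa(z)z(1+\nu)$, where $\kappa>0$ is smooth and equals one outside a compact set. Choosing $\kappa$ large on part of $(0,z_-)$ and adjusting the constant of integration, we obtain $w(0)<w(z_+)<0<w(z_-)$. Let $E$ be the component of $\{w>0\}$ containing $z_-$. Theorem~\ref{th:any} gives a lift with $K\subset\cD_0$. By Theorem~\ref{th:control}, one feedback \eqref{eq:u} makes every solution starting outside $\cD_0$ avoid the box and slide from a finite time on. Each such solution converges to the origin or to the point $z_+$.
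\end{example}

\section{Conclusions and discussion}\label{se:con}

Under Assumption~\ref{as:main}, a bounded barrier and a gradient sliding variable of relative degree one can coexist, in a suitable input basis, exactly when the inputs are even in number and nonholonomic. For all other systems in this class, the set $\{\sigma=0\}$ is disconnected or contains a singular point of $g_0$, whichever Lyapunov and barrier functions are chosen.

The positive results have limits. In Theorem~\ref{th:iff} the obstacle is produced by the proof. It is prescribed only under the bracket conditions of Lemma~\ref{le:lift} and Theorem~\ref{th:any}, and the barrier set may then be much larger than the obstacle. Theorem~\ref{th:control} allows convergence to critical points other than the origin, whose presence is unavoidable \cite{BK}. When $\cS$ is a curve, the barrier also separates it into two parts.

Two questions remain open. One is whether the change of input basis in Theorem~\ref{th:iff}(a) can always be omitted. The other is whether a nonholonomic system with an odd number of inputs can confine all singularities of $g_0$ to the barrier set.

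\end{document}
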